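\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\Ws}{W^{\mathrm{s}}}
\newcommand{\Wu}{W^{\mathrm{u}}}
\newcommand{\flow}{\phi_{\Gamma}}

\title{Complete Lyapunov Abstractions and Unstable Manifolds:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth function that does not increase along a flow generates a complete
abstraction when all trajectories starting on a regular level set reach any
given lower, nonempty regular level set at a common finite time. A theorem of
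Wisniewski and Sloth concerns such functions on a compact connected manifold: if
the stable manifold of a singular point meets a regular level set, then the
function is constant on the unstable manifold of that point.

We prove this theorem in a few lines, using one trajectory and Sard's theorem.
The proof does not need compactness, and it shows in addition that the singular
point is a global minimum of the function. On a connected manifold without
boundary, we deduce that for every singular point, the stable or the unstable
manifold consists of critical points of the function.
\end{abstract}

\section{Introduction}
One way to verify a dynamical system is to cut its state space into cells along
level sets of functions, and to record the passage between cells in a timed
automaton. The automaton is a complete abstraction if it predicts exactly which
cells are reached at each time. This is a strong demand on the functions,
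particularly when the system has a saddle point. Where does the obstruction come
from?

Consider the system
\begin{equation}\label{eq:torus}
\dot x_1=\sin x_1,\qquad \dot x_2=\sin x_2
\end{equation}
on the torus $(\R/2\pi\mathbb{Z})^2$. It has a source, a sink, and two saddles.
Along a trajectory that converges to a saddle, a nonincreasing function never
drops below its value at the saddle. Completeness, however, makes a trajectory
that starts on a regular level visit every lower regular level. So if this
trajectory meets a regular level, there can be no levels below the saddle at all.
This observation is the whole proof.

Timed automata are due to Alur and Dill \cite{AD}. Abstractions built from level
sets and Lie derivatives are studied by Tiwari \cite{Tiwari}, and approximations
of continuous systems by timed automata by Maler and Batt \cite{MB}. Sloth and
Wisniewski construct timed automata from Lyapunov functions \cite{SW11}, and
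characterize completeness by a condition on transit times \cite{SW13}.

The closest work is that of Wisniewski and Sloth \cite{WS}, whose main result
\cite[Theorem~1]{WS} is the theorem proved here. Their proof, the only earlier
one known to us, is given as a sketch. It compares trajectories through a common
level set by means of a proposition that rests on a change of coordinates from
Morse theory. It then takes every trajectory to converge to a singular point,
follows chains of connecting orbits, and treats a remaining case by counting
dimensions. The idea that a trajectory converging to a saddle obstructs
completeness is also theirs; see the discussion of \cite[Figure~4]{WS}.

Our contribution is to apply that idea to a regular level below the singular
point. This removes each of the steps just listed, as well as the assumptions of
compactness, non-degenerate singularities, and absence of limit cycles. We use the
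definitions of \cite{WS}, but none of its results. As in the argument of
\cite{WS}, the function is taken to be smooth; we show that the statement is false
for functions that are only $C^1$.

Sections~\ref{sec:prelim} and~\ref{sec:complete} fix the definitions.
Section~\ref{sec:main} contains the theorem, its proof, and a corollary on critical
points. Section~\ref{sec:assumptions}, on which the proof does not depend, examines
the assumptions, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
For a $C^1$ function $\varphi:X\to\R$, we write
$\Crit(\varphi)=\{x\in X\mid d\varphi(x)=0\}$ for the set of critical points and
$\Reg(\varphi)=\R\setminus\varphi(\Crit(\varphi))$ for the set of regular values.
A value is \emph{attained} if it lies in $\varphi(X)$. By \emph{level $a$} we mean
the set $\varphi^{-1}(a)$.

\section{Preliminaries}\label{sec:prelim}
This section describes the systems under study and states the one classical result
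that the proof uses.

\subsection{Dynamical Systems}
A dynamical system $\Gamma=(X,f)$ consists of a smooth manifold $X$, possibly with
boundary, and a locally Lipschitz vector field $f$ on $X$. The solution of
$\dot x=f(x)$ starting at $x$ is denoted by $\flow(t,x)$. Solutions are assumed to
exist in $X$ for all $t\ge0$, which is automatic if $X$ is compact and has no
boundary.

\begin{definition}[Stable and Unstable Manifold]
A point $p$ is singular if $f(p)=0$. Its stable and unstable manifolds are the sets
\[
\Ws(p)=\{x\mid \flow(t,x)\to p\text{ as }t\to\infty\},\qquad
\Wu(p)=\{x\mid \flow(t,x)\to p\text{ as }t\to-\infty\},
\]
where in the second set the solution is required to exist for all $t\le0$.
\end{definition}

\subsection{Regular Values}
Sard's theorem \cite{Sard}, due to A.~P.~Morse \cite{Morse} for real-valued
functions, states that the critical values of a $C^n$ function on a manifold of
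dimension $n\geq1$ form a set of Lebesgue measure zero. We need only the
consequence that every nonempty open interval contains a regular value.

\section{Complete Abstractions}\label{sec:complete}
This section recalls from \cite{WS} what it means for a function to generate a
complete abstraction.

\begin{definition}[Partitioning Function]\label{def:part}
A partitioning function for $\Gamma=(X,f)$ is a smooth function $\varphi:X\to\R$
with $d\varphi(f)\le0$. Thus $\varphi$ is nonincreasing along every trajectory.
\end{definition}

\begin{definition}[Generating a Complete Abstraction]\label{def:complete}
A partitioning function $\varphi$ generates a complete abstraction of $\Gamma$ if,
for every pair of attained regular values $a<b$, there is a transit time
$T\in[0,\infty)$ such that
\begin{equation}\label{eq:transit}
\varphi(\flow(T,x))=a\qquad\text{for all }x\in\varphi^{-1}(b).
\end{equation}
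\end{definition}

Equation \eqref{eq:transit} is condition (16) of \cite{WS}, through which the
phrase ``generates a complete abstraction'' is defined there. The times are finite
by \cite[Definition~13]{WS}, and the paragraph after that definition imposes the
condition for every choice of levels. We ask for it only at attained values, which
can only weaken the hypothesis. For a family of functions the condition applies to
each member separately, so it suffices to consider one function.

\begin{example}\label{ex:torus}
For the system \eqref{eq:torus}, the function $\varphi=\cos x_1$ satisfies
$\dot\varphi=\varphi^2-1$. Its attained regular values form the interval $(-1,1)$,
and \eqref{eq:transit} holds with
$T=\operatorname{artanh}b-\operatorname{artanh}a$. The saddle $p=(\pi,0)$ has
\[
\Ws(p)=\{x_1\ne0,\ x_2=0\},\qquad \Wu(p)=\{x_1=\pi,\ x_2\ne\pi\}.
\]
The first set meets regular levels, and on the second set $\varphi$ equals its
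minimum $-1$.
\end{example}

\section{Stable and Unstable Manifolds in a Complete Abstraction}\label{sec:main}
The behavior seen in Example~\ref{ex:torus} is general. For compact $X$, the
inclusion in the next theorem is \cite[Theorem~1]{WS}.

\begin{theorem}\label{thm:main}
Let $X$ be a connected manifold, let $\varphi$ be a smooth partitioning function
generating a complete abstraction of $\Gamma=(X,f)$, and let $p$ be a singular
point of $f$ with $\varphi^{-1}(\Reg(\varphi))\cap\Ws(p)\neq\emptyset$. Then
$\varphi(p)=\min_X\varphi$, and
\[
\Wu(p)\subseteq\varphi^{-1}(\varphi(p)).
\]
\end{theorem}

\begin{proof}
Since $\varphi$ is continuous and nonincreasing along trajectories,
\begin{equation}\label{eq:order}
\varphi\ge\varphi(p)\ \text{ on }\Ws(p),\qquad
\varphi\le\varphi(p)\ \text{ on }\Wu(p).
\end{equation}
Take $x\in\Ws(p)$ with $\varphi(x)$ regular. If $\varphi(p)$ is not the minimum,
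then the interval $\varphi(X)$ contains a regular value
$a<\varphi(p)\le\varphi(x)$, by Sard's theorem. By \eqref{eq:transit}, the
trajectory of $x$ reaches level $a$. But this trajectory lies in $\Ws(p)$, which
contradicts the first inequality in \eqref{eq:order}. Hence $\varphi(p)$ is the
minimum, and the second inequality in \eqref{eq:order} is an equality.
\end{proof}

Smoothness enters only through the density of $\Reg(\varphi)$. The same proof
therefore applies to $C^n$ functions in dimension $n$, and to $C^1$ functions with
isolated critical points.

The abstract and conclusion of \cite{WS} describe the result as a statement about
critical points rather than level sets. That form also holds, with no assumption
on the singular point.

\begin{corollary}\label{cor:crit}
Let $X$ be a connected manifold without boundary, and let $\varphi$ be a smooth
partitioning function generating a complete abstraction of $\Gamma=(X,f)$. Then
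every singular point $p$ satisfies $\Wu(p)\subseteq\Crit(\varphi)$ or
$\Ws(p)\subseteq\Crit(\varphi)$.
\end{corollary}

\begin{proof}
If $\varphi(p)$ is the minimum (maximum) of $\varphi$, then by \eqref{eq:order} the
set $\Wu(p)$ (the set $\Ws(p)$) consists of extremum points, and these are critical.
Otherwise, choose attained regular values $a'<a<\varphi(p)<b$, let $T$ be a transit
time from $b$ to $a'$, and define the open set
\[
U=\{y\in X\mid \varphi(y)<b,\ \ \varphi(\flow(T,y))>a\}.
\]
By Theorem~\ref{thm:main}, no trajectory in $\Ws(p)$ meets level $b$, so
$\varphi<b$ on $\Ws(p)$. With \eqref{eq:order}, this gives $\Ws(p)\subseteq U$.

Suppose that $c=\varphi(y)$ is regular for some $y\in U$. Then $a<c<b$, and a
transit time $\tau$ from $c$ to $a$ exceeds $T$, because $\varphi(\flow(T,y))>a$.
A trajectory starting on level $b$ crosses level $c$ at some time $s\in[0,T]$, so it
is on level $a$ at time $s+\tau>T$. This is impossible, since at time $T$ it is
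already on level $a'<a$. Thus $\varphi$ maps each component of $U$ onto an interval
of critical values, which is a single point by Sard's theorem. Hence $d\varphi=0$
on $U$.
\end{proof}

\section{The Role of the Assumptions}\label{sec:assumptions}
This section shows that two natural weakenings of the definitions make the theorem
false, while a third preserves its inclusion at hyperbolic points.

Both counterexamples use the system \eqref{eq:torus} and the saddle $p=(\pi,0)$.
This is a gradient system with hyperbolic singular points on a compact connected
manifold, so it meets the standing assumptions of \cite{WS}. Define functions with
values in $[0,\infty]$ by
\[
r=\tan^2\tfrac{x_1}{2}+\tan^2\tfrac{x_2}{2},\qquad
\rho=\cot^2\tfrac{x_1}{2}+\cot^2\tfrac{x_2}{2}.
\]
Where they are finite, $\dot r=2r$ and $\dot\rho=-2\rho$. The discs $\{r\le1\}$ and
$\{\rho\le1\}$ are disjoint. Let $\beta(s)=e^{-s/(1-s)}$ for $s<1$ and $\beta(s)=0$
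for $1\le s\le\infty$. Then $\beta(r)$ and $-\beta(\rho)$ are smooth on the torus and
nonincreasing along trajectories.

First, \eqref{eq:transit} must be imposed also on pairs of levels separated by a
critical value.

\begin{example}\label{ex:local}
Let $\varphi=\beta(r)-\beta(\rho)$. Its critical values are $-1$, $0$ and $1$, and
each nonempty regular level is a curve $r=\text{const}$ or $\rho=\text{const}$. So
\eqref{eq:transit} holds for all attained $a<b$ with $[a,b]\subseteq\Reg(\varphi)$.
Also, $d\varphi(f)$ is constant on each regular level, which is the local condition
in \cite[Proposition~2]{WS}. The set $\Ws(p)$ meets every level in $(0,1)$, and yet
$\varphi$ takes every value in $(-1,0]$ on $\Wu(p)$.
\end{example}

Second, more regularity than $C^1$ is needed. Partitioning functions are introduced
as $C^1$ functions in \cite[Definition~7]{WS}, but they are smooth in
\cite[Proposition~2]{WS}, on which the proof there relies. The next example adapts
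Grinberg's construction \cite{Grinberg} of a $C^1$ function with an interval of
critical values, a phenomenon discovered by Whitney \cite{Whitney}.

\begin{example}\label{ex:C1}
Form a Cantor set $C\subset[-1,0]$ by repeatedly removing open middle fifths. A gap
created at step $k\ge1$ has length $\frac15(\frac25)^{k-1}$. Let $h:\R\to\R$ be a
tent function of area $3^{-k}$ on each such gap, and zero elsewhere. The heights are
$O((5/6)^k)$, so $h$ is continuous. Hence $\theta(s)=\int_{-1}^{s}h$ is $C^1$ and
nondecreasing, with $\theta(-1)=0$, $\theta=1$ on $[0,\infty)$, and $\theta'=0$ on
$C$. It maps the gaps of $C$ onto the gaps of the middle-thirds Cantor set $K$, so
$\theta(C)\supseteq K$. Put
\[
\varphi=\theta(\cos x_1)+\theta(\cos x_2)+\beta(r).
\]
This function is $C^1$ and nonincreasing along trajectories. Every point with
$\cos x_1,\cos x_2\in C$ has $r\geq1$ and is critical. Since $K+K=[0,2]$, all values
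in $[0,2]$ are critical. Moreover, $\varphi=2+\beta(r)$ on $\{r<1\}$ and
$\varphi\le2$ elsewhere. The attained regular values thus form the interval $(2,3)$,
their levels are curves $r=\text{const}$, and \eqref{eq:transit} holds for every
pair of them. The set $\Ws(p)$ meets these levels, and yet
$\varphi=\theta(\cos x_2)$ is not constant on $\Wu(p)$.
\end{example}

Third, one may wish to admit infinite transit times, as is done in
\cite[Example~4]{W}. The inclusion then follows from the standard fact that some
trajectories pass close to both the stable and the unstable manifold of a hyperbolic
point. We derive this from the Hartman--Grobman theorem \cite[Chapter~2]{PdM}: near
a hyperbolic singular point of a $C^1$ vector field, a homeomorphism conjugates the
flow to its linearization.

\begin{proposition}\label{prop:infinite}
Let $X$ be a connected manifold without boundary, let $f$ be $C^1$, and let
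$\varphi$ be a smooth partitioning function. Suppose that for all attained regular
values $a<b$, either \eqref{eq:transit} holds for some finite $T$, or no trajectory
from level $b$ reaches level $a$. If $p$ is a hyperbolic singular point and $\Ws(p)$
meets a regular level, then $\Wu(p)\subseteq\varphi^{-1}(\varphi(p))$.
\end{proposition}

\begin{proof}
Take $x\in\Ws(p)$ with $\varphi(x)$ regular. The function $d\varphi(f)\le0$ vanishes
at $p$, hence so does its differential $d\varphi(p)\,Df(p)$. As $Df(p)$ is
invertible, $p$ is critical, and so $\varphi(x)>\varphi(p)$ by \eqref{eq:order}. If
the inclusion fails, there are $z\in\Wu(p)$ and attained regular values $a,b$ with
\[
\varphi(z)<a<\varphi(p)<b<\varphi(x).
\]
The trajectory of $x$ crosses level $b$ and never reaches level $a$. Therefore no
trajectory from level $b$ reaches level $a$.

In a linearizing chart the flow is $(u,v)\mapsto(e^{tA}u,e^{tB}v)$. Choose norms in
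which $e^{tA}$ and $e^{-tB}$ are contractions for $t>0$, and a small product $Q$ of
balls about the origin. The point $x$ flows forward to some $(u,0)\in Q$, and $z$
flows backward to some $(0,v)\in Q$. The trajectory segment from $(u,e^{-tB}v)$ to
$(e^{tA}u,v)$ lies in $Q$, and its ends tend to $(u,0)$ and $(0,v)$ as $t\to\infty$.
Extending it by fixed times at both ends gives segments whose ends tend to $x$ and
$z$. For large $t$, such a segment crosses level $b$ and then level $a$, a
contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
On a connected manifold, a smooth function generating a complete abstraction
attains its global minimum at each singular point whose stable manifold meets a
regular level. The theorem of Wisniewski and Sloth follows at once, because the
function cannot decrease further along the unstable manifold. The argument needs no
information about the other singular points or the orbits that connect them.

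\end{document}
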